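# Betting Belief under Repeated Bayesian Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent believes a proposition, in the betting sense, when its probability exceeds a threshold $c$. Theorems in the style of Scott say which beliefs such an agent can hold at one moment. We study the same question for beliefs that keep changing. A *dynamic neighborhood model* is a finite graph whose vertices are states of knowledge and belief over a finite set of worlds. It is *Bayesian* if its paths from an initial vertex are exactly the possible belief histories of an agent who conditions a prior on some stream of evidence. Neither the number of worlds nor the law of the evidence is fixed in advance.

For each rational $c\in(0,1)$, we characterize the Bayesian models by an Archimedean condition on books of bets, and we determine, up to a simple affine embedding, which sets of priors these models single out. In particular, a finite graph can force a proposition to have any prescribed computable probability. For the same thresholds, being Bayesian is $\Pi^0_3$-complete, so no effective list of cancellation conditions characterizes it. The associated temporal logic is not recursively axiomatizable, whether or not the probability space must be finite. Finally, for every real $c\in[\frac12,1)$, being Bayesian is undecidable, even when exact ties with the threshold are excluded.

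## 1 Introduction

De Finetti [dF51] asked whether a few postulates on qualitative probability guarantee a representing measure on a finite set. Kraft, Pratt, and Seidenberg [KPS59] showed that they do not. They also supplied the missing cancellation conditions, to which Scott [Sco64] gave their standard form. Lenzen [Len80] transferred Scott's result to belief, and van Eijck and Renne [vER14] recast Lenzen's work in neighborhood semantics.

**Theorem 1.1** ([Len80], in the form given in [vER14]). Let $S$ be a nonempty finite set, and let $N\subseteq\wp(S)$ contain $S$, omit $\emptyset$, and be closed under supersets. There is a probability measure $P$ with full support such that $N=\{X\mid P(X)>\frac12\}$ if and only if the following hold for subsets of $S$:

1. $X\in N$ implies $S\setminus X\notin N$;
2. $S\setminus X\notin N$ and $X\subsetneq Y$ imply $Y\in N$;
3. if $\sum_{i=1}^m\mathbf 1_{X_i}\le\sum_{i=1}^m\mathbf 1_{Y_i}$, $X_1\in N$, and $S\setminus X_i\notin N$ for $2\le i\le m$, then some $Y_j$ is in $N$.

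Among their open questions, van Eijck and Renne ask for the counterpart of Bayesian updating in neighborhood models. The answers so far resemble Theorem 1.1. Van Eijck and Li [vEL17] introduced conditional neighborhoods and axiomatized conditional belief and public announcement at threshold $\frac12$. Lin and Kelly [LK12] asked when a qualitative revision policy tracks conditioning, and Mierzewski [Mie25] characterized the policies induced by Leitgeb's stability rule using cancellation conditions. In economics, de Oliveira and Lamba [dOL25] characterized by duality the finite sequences of actions that some Bayesian could take. For recent work on the static problem, see [Rot23, MP26]. These representation problems all reduce to finitely many linear inequalities.

We consider an agent who never stops receiving evidence. Her beliefs concern finitely many worlds, so she has only finitely many belief states, and a policy for moving between them is a finite graph. We ask which graphs describe a Bayesian, and how much a graph can say about her prior. A single belief state confines the prior by finitely many rational inequalities. We show that a graph can impose any computably enumerable system of such inequalities, and somewhat more.

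In Section 2, we define the models. In Section 3, we prove a representation theorem for each rational threshold. It uses an Archimedean condition in the tradition of Kelley [Kel59] and Chateauneuf [Cha85], and its proof is a standard duality argument.

In Section 4, we give the main construction. Beliefs about a fair lottery can hide an arbitrary vector inside one ticket, and the law of total probability can be made to compute with that vector.

In Section 5, we prove the main theorem. For each rational threshold, the sets of priors singled out by finite graphs are exactly the sets we call *effectively convex*, up to a simple embedding. It follows that being Bayesian is $\Pi^0_3$-complete. So the quantifier form of our Archimedean condition is optimal, and Theorem 1.1 has no dynamic analogue with an effective list of finitely checkable conditions.

In Section 6, we show that undecidability does not depend on exact ties, and that it holds at every real threshold in $[\frac12,1)$. In Section 7, we show for rational thresholds that the temporal logic of knowledge and betting belief has no complete effective calculus. In all of these hardness results, the set of worlds is part of the input.

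The closest undecidability result we know is that of Chodil and Kučera [CK24] for probabilistic CTL. Their formulas assign numerical probabilities to transitions. Our graphs do not: they record only what is known and believed about unchanging facts, at one threshold.

We borrow several standard tools:

- the Diophantine representation of computably enumerable (c.e.) sets [Mat93];
- Putnam's device of using the square of a polynomial as a switch [Put60];
- the evaluation of polynomials by matrix products, familiar from weighted automata [SS78];
- the Condon–Lipton gap theorem for probabilistic automata [CL89].

## 2 Dynamic Neighborhood Models

Let $W$ be a nonempty finite set of worlds. For $x\in\mathbb R^W$, write $x(X):=\sum_{w\in X}x(w)$ and $|x|:=x(W)$. We write $\#X$ for cardinality and $\mathbf 1_X$ for the characteristic vector. A *weight* is a nonzero vector $x\ge0$, and $\Delta(W)$ is the set of probability vectors with full support. Except in Section 6, the threshold $c\in(0,1)$ is rational.

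**Definition 2.1** (Belief States). A *belief state* over $W$ is a pair $(S,N)$ such that $\emptyset\ne S\subseteq W$ and $N\subseteq\wp(S)$ contains $S$, omits $\emptyset$, and is closed under supersets within $S$. The state of a weight $x$ with support $S$ is
$$\operatorname{st}(x):=\bigl(S,\ \{X\subseteq S\mid x(X)>c|x|\}\bigr).$$
The *cell* of a belief state $q$ is the set of weights with state $q$.

Here $S$ is what the agent knows and $N$ is what she believes. So a belief state is one equivalence class of an epistemic neighborhood model of [vER14]. Cells are closed under sums and positive multiples.

**Definition 2.2.** A *dynamic neighborhood model* is a structure $\mathcal D=(W,Q,\to,q_0)$, where $Q$ is a set of belief states over $W$, $\to$ is a serial relation on $Q$, and $q_0\in Q$. A *history* is a finite path $h=q_0\cdots q_t$. We write $(S_h,N_h)$ for its last state.

The vertices are the belief states themselves, so the model has no hidden memory.

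**Definition 2.3** (Agreement). A *Bayesian learner* over $W$ consists of a probability space, a $W$-valued random variable $\omega$, and finite partitions $\mathcal F_0,\mathcal F_1,\dots$ of the space into events of positive probability. The partition $\mathcal F_0$ is trivial, and each later partition refines the previous one. The learner's state at $E\in\mathcal F_t$ is the state of the posterior $P(\omega=\cdot\mid E)$.

The learner *agrees* with $\mathcal D$ if the sequences of her states along chains $E_0\supseteq\dots\supseteq E_t$, with $E_s\in\mathcal F_s$, are exactly the histories of $\mathcal D$. We let $\operatorname{Priors}(\mathcal D)$ be the set of distributions of $\omega$ over all agreeing learners, and we call $\mathcal D$ *Bayesian* if this set is nonempty.

A *flow* for $\mathcal D$ assigns to each history $h$ a weight $x_h$ in the cell of $(S_h,N_h)$ so that
$$x_h=\sum_{q}x_{hq}, \tag{1}$$
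where $q$ ranges over the successors of the last state of $h$.

**Lemma 2.4.** $\operatorname{Priors}(\mathcal D)$ is the set of initial weights $x_{q_0}$ of flows with $|x_{q_0}|=1$.

*Proof.* Given an agreeing learner, let $x_h(w)$ be the probability that $\omega=w$ and that her sequence of states begins with $h$. Then $x_h$ is a nonempty sum of positive multiples of posteriors in the required cell, and (1) holds.

Conversely, let $\Omega$ be the product of $W$ with the space of infinite paths from $q_0$. Let $[h]$ be the event that the path begins with $h$. By (1) and Kolmogorov's extension theorem, a normalized flow determines a measure on $\Omega$ that gives probability $x_h(w)$ to "$w$ and $[h]$." Take $\omega$ to be the first coordinate, and let $\mathcal F_t$ reveal the path up to time $t$. ∎

**Example 2.5** (Horse racing). Let $c=\frac12$, and let $W=\{1,2,3\}$ name the possible winners of a race. For $i=1,2$, let $b_i:=(W,\{X\mid i\in X\})$ be the state in which horse $i$ is the favorite, and let $k_i$ be the state of knowing that horse $i$ wins. Start at $b_1$, with edges
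$$b_1\to b_2,\qquad b_2\to b_1,\qquad b_i\to k_i,\qquad k_i\to k_i.$$
So each piece of news either confirms the favorite or makes the agent switch.

In a flow, horse 3 keeps a fixed weight $\varepsilon>0$ along $b_1b_2b_1\cdots$. At each switch, the weight of the new favorite is unchanged, so it is more than $\varepsilon$ below the previous weight of the old favorite. This cannot continue forever, and the model is not Bayesian. Yet any finite number of steps can be realized: at time $t$, give weight $2^{-t}$ to the favorite and $2^{-t-1}$ to its rival, and take $\varepsilon$ small.

## 3 Agreement and Books of Bets

We regard bets as functions on the space $\Omega$ from Lemma 2.4. Vectors in $\mathbb R^W$ are also read as functions on $\Omega$.

**Definition 3.1.** For each history $h$, the following bets are *desirable*:
$$\mathbf 1_{[h]}(\mathbf 1_X-c)\ \text{ for }X\in N_h,\qquad \mathbf 1_{[h]}\mathbf 1_{\{w\}}\ \text{ for }w\in S_h.$$
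The *acceptable* bets are the desirable ones together with
$$\mathbf 1_{[h]}(c-\mathbf 1_X)\ \text{ for }X\in\wp(S_h)\setminus N_h,\qquad -\mathbf 1_{[h]}\mathbf 1_{\{w\}}\ \text{ for }w\notin S_h.$$
A *book* is a finite, possibly empty, sum of acceptable bets, with repetitions allowed.

A probability measure on $\Omega$ comes from a flow exactly when acceptable bets have nonnegative expectation and desirable bets have positive expectation.

**Theorem 3.2** (Representation). Let $c\in(0,1)$ be rational.

1. A probability vector $x$ on $W$ belongs to $\operatorname{Priors}(\mathcal D)$ if and only if for each desirable $f$ there is $\lambda>0$ such that, for all books $G$, all $b\in\mathbb N$, and all $a\in\mathbb Z^W$,
$$G+bf\le a\ \text{ on }\Omega\quad\Longrightarrow\quad\lambda b\le a\cdot x.$$
2. $\mathcal D$ is Bayesian if and only if for each desirable $f$ there is $k\in\mathbb Z^+$ such that, for all books $G$, all $b\in\mathbb N$, and all $a\in\mathbb Z$,
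$$G+bf\le a\ \text{ on }\Omega\quad\Longrightarrow\quad b\le ka.$$

In Item 2, the case $a=0$ excludes Dutch books. The full condition says that the best outcome of a book containing $b$ copies of $f$ must grow linearly in $b$.

*Proof.* For necessity, take expectations, using $\lambda:=\mathbb Ef$ and any $k\ge1/\mathbb Ef$.

For sufficiency in Item 1, fix $f$, its $\lambda$, and acceptable bets $g_1,\dots,g_n$. We claim that some probability measure on $\Omega$ with marginal $x$ has $\mathbb Ef\ge\lambda$ and $\mathbb Eg_i\ge0$ for all $i$. These bets depend only on the world and a bounded initial part of the path, so this is a finite linear system. If it has no solution, Farkas' lemma gives reals $\gamma_i,b\ge0$ and $a\in\mathbb R^W$ with
$$\textstyle\sum_i\gamma_ig_i+bf\le a\qquad\text{and}\qquad a\cdot x<\lambda b.$$
The weak inequalities define a rational polyhedral cone, in which rational points are dense. So we may take $\gamma_i$, $b$, and $a$ integral, contradicting the hypothesis.

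The space $\Omega$ is compact and the bets are continuous. By weak compactness, there is a measure $P_f$ with marginal $x$ under which $\mathbb Ef\ge\lambda$ and every acceptable bet has nonnegative expectation. List the desirable bets as $f_0,f_1,\dots$. Then $\sum_n2^{-n-1}P_{f_n}$ comes from a flow with initial weight $x$.

For Item 2, repeat the argument with $\lambda=1/k$, prescribing only the total mass instead of the marginal. The multiplier $a$ is then a scalar. ∎

## 4 Computing with Lotteries

Let $\kappa\ge2$ be the denominator of $c$ in lowest terms.

### 4.1 Two Kinds of Belief State

A *tie* of a weight $x$ is a subset $Y$ of its support with $x(Y)=c|x|$. A *fair partition* for $x$ divides its support into blocks of equal weight, the number of blocks being a multiple of $\kappa$. A vector $z\in\mathbb R^W$ *respects* $x$ if it vanishes off the support of $x$ and, in each fair partition for $x$, gives all blocks the same value.

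**Lemma 4.1.** A vector $z$ respects $x$ in each of the following cases:

1. $z$ is a weight with $\operatorname{st}(z)=\operatorname{st}(x)$;
2. $z$ vanishes off the support of $x$ and gives all ties of $x$ the same value.

*Proof.* Take a fair partition with $m$ blocks. Then $cm$ is an integer strictly between $0$ and $m$, and each union of $cm$ blocks is a tie of $x$. In the first case, none of these unions is believed, so each has $z$-weight at most $c|z|$. Their average $z$-weight is $c|z|$, so they all have the same $z$-weight. In the second case, this equality is assumed. Now compare two unions that differ by exchanging one block. ∎

**Lemma 4.2** (Lottery States). Let $\emptyset\ne A\subseteq S\subseteq W$, and suppose $\kappa$ divides $m:=\#(S\setminus A)+1$. Let $L(S,A)$ be the space of vectors $z$ that vanish off $S$ and satisfy $z(w)=z(A)$ for all $w\in S\setminus A$.

The members of $L(S,A)$ that are positive on $S$ have the same state and the same ties, and they form the whole cell of that state. Every vector respecting one of them lies in $L(S,A)$.

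We call this the *lottery state* of $(S,A)$. It says that $A$ is one of $m$ equally likely tickets. It leaves the positive weights inside that ticket free.

*Proof.* Let $x\in L(S,A)$ be positive on $S$, and let $X\subseteq S$. Then $x(X)/x(A)=\#(X\setminus A)+\vartheta$. Here $\vartheta=0$ if $X\cap A=\emptyset$, $\vartheta=1$ if $A\subseteq X$, and $0<\vartheta<1$ otherwise. How this number compares with the integer $cm$ does not depend on $x$. So neither do the state and the ties.

The set $A$ and the singletons of $S\setminus A$ form a fair partition, so every vector respecting $x$ lies in $L(S,A)$. By Lemma 4.1, this includes the whole cell. ∎

**Lemma 4.3** (Rigid States). Let $r\in\mathbb N^W$ be nonzero, and put $\tau:=|r|+1$. Let $Z_r$ be a set of $(\kappa-1)\tau+1$ worlds outside the support of $r$, and put $\hat r:=r+\mathbf 1_{Z_r}$. Every vector respecting $\hat r$ is a multiple of $\hat r$. In particular, the cell of $\operatorname{st}(\hat r)$ is $\{\alpha\hat r\mid\alpha>0\}$.

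*Proof.* Form one block from the support of $r$ and one world of $Z_r$. Divide the rest of $Z_r$ into $\kappa-1$ blocks of size $\tau$. This is a fair partition, and any $\tau$ worlds of $Z_r$ occur as a block of such a partition.

Let $z$ respect $\hat r$. Then any $\tau$ worlds of $Z_r$ have total value $|z|/\kappa$. Since $\#Z_r>\tau$, the vector $z$ has a constant value $\alpha$ on $Z_r$. For $w$ in the support of $r$, exchanging $w$ with $r(w)$ worlds of another block gives another fair partition. Hence $z(w)=\alpha r(w)$. The last assertion follows from Lemma 4.1. ∎

### 4.2 Dynamic Neighborhood Models from Linear Machines

Call a subset of a real vector space *basic* if it is defined by finitely many homogeneous rational linear equations and strict inequalities.

**Definition 4.4.** A *linear machine* over a nonempty finite set $U$ consists of:

- a dimension $d\ge1$;
- a finite directed graph on $\{0\}\sqcup I$, with $I\neq\emptyset$ and no edge into $0$;
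- for each edge $i\to j$, a vector $e_{ij}\in\mathbb Q^d$ and a rational linear map $M_{ij}$ into $\mathbb R^d$, whose domain is $\mathbb R^U$ if $i=0$ and $\mathbb R^d$ otherwise;
- for each $i\in I$, a nonempty basic set $H_i\subseteq\mathbb R^d$, called its *guard*.

A *run* on $x\in\Delta(U)$ assigns a vector $v_\pi$ to every finite path $\pi$ from $0$, with $v_0=x$. If $\pi$ ends in $i$, then for each edge $i\to j$ we require
$$v_{\pi j}=M_{ij}v_\pi+\lambda_{\pi j}e_{ij}\quad\text{for some }\lambda_{\pi j}>0,$$
and we require $v_\pi\in H_i$ if $i\in I$. The run is *bounded* if every $\lambda_{\pi j}$ can be taken to be at most $1$.

When describing a machine, we omit vectors $e_{ij}=0$ and guards $H_i=\mathbb R^d$.

For $U\subseteq W$ and $x\in\Delta(U)$, let $\bar x$ extend $x$ by the value $1$ on $W\setminus U$, and put $m:=\#(W\setminus U)+1$. Then $\bar x/m$ is a fair lottery with $m$ tickets. One ticket is $U$, and the distribution conditional on that ticket is $x$.

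**Theorem 4.5** (Simulation). Let $c\in(0,1)$ be rational. From a linear machine over $U$, one can compute a dynamic neighborhood model $\mathcal D$ with $W\supseteq U$ such that
$$\{\bar x/m\mid x\text{ has a bounded run}\}\subseteq\operatorname{Priors}(\mathcal D)\subseteq\{\bar x/m\mid x\text{ has a run}\}.$$

Each vertex will become a lottery state that stores a vector in its special ticket. The probability not passed to the next lottery states will have to go to terminal states whose cells are rays. We choose these rays so that (1) holds only if the stored vectors follow the machine.

*Proof.* We may assume that the graph has no loops, by replacing each $i\in I$ with two copies that record the parity of time. Choose a rational $\Gamma\ge1$ with $\|M_{ij}\|_\infty+\|e_{ij}\|_\infty\le\Gamma$ for all edges, using the operator norm. In a bounded run, $\|v_\pi\|_\infty\le\Gamma^t$ whenever $\pi$ has $t$ edges. Put
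$$\rho:=\frac1{9\kappa d\,\#I},\qquad\sigma:=\rho/\Gamma.$$

*Step 1: the worlds.* Let $A_0:=U$, and for $i\in I$ let $A_i$ be a set of $\kappa d$ new worlds. With one more new world $o$, put
$$V:=\{o\}\sqcup A_0\sqcup\bigsqcup_{i\in I}A_i,\qquad W:=V\sqcup Z.$$
The set $Z$ is chosen in Step 4. Let $S_0:=W$, and let $S_i:=W\setminus U$ for $i\in I$.

For $y\in\mathbb R^{A_i}$, let $\iota_i(y)$ be its unique extension in $L(S_i,A_i)$. For $i\in I$, view $y$ as $\kappa$ blocks $y^1,\dots,y^\kappa\in\mathbb R^d$ and put $\partial y:=y^1-y^2$. For $i=0$, put $\partial y:=y$.

*Step 2: moves and residues.* A *move at $i$* is a tuple $s=(y,(y_j)_{i\to j})$ with $y\in\mathbb R^{A_i}$ and $y_j\in\mathbb R^{A_j}$. Its *residue* is
$$\operatorname{res}(s):=\Bigl(\iota_i(y)-\sum_{i\to j}\iota_j(y_j)\Bigr)\Big|_V,$$
which does not depend on $Z$.

The linear map $\operatorname{res}$ is injective. As there are no loops, it suffices to show that if $\sum_k\iota_k(y_k)$ vanishes on $V$, where $k$ ranges over all vertices, then every $y_k$ is zero. Evaluating on $U$ gives $y_0=0$. Evaluating at $o$ gives $\sum_k|y_k|=0$. Evaluating at $w\in A_k$, for $k\in I$, then gives $y_k(w)=|y_k|$. Summing over $w$ gives $|y_k|=\kappa d\,|y_k|$. So $|y_k|=0$, and hence $y_k=0$.

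A move at $i$ with residue $r$ is *legal* if:

- (a) for each edge $i\to j$, we have $\partial y_j-\sigma M_{ij}\partial y=\lambda e_{ij}$ for some $\lambda>0$;
- (b) $\partial y\in H_i$, if $i\in I$;
- (c) $0<r(w)<2r(o)$ for all $w\in V\cap S_i$.

The legal moves at $i$ form a basic set. By injectivity, so do their residues. Call this set of residues $R_i$.

*Step 3: encoding.* For $x\in\Delta(U)$, put $\operatorname{enc}_0(x):=x$. For $t\ge1$ and $\|v\|_\infty\le\Gamma^t$, put
$$\operatorname{enc}_t(v):=\rho^t\,(2\cdot\mathbf 1+\Gamma^{-t}v,\ 2\cdot\mathbf 1,\ \dots,\ 2\cdot\mathbf 1).$$
Then $\partial\operatorname{enc}_t(v)=\sigma^tv$, and for $t\ge1$ all coordinates lie in $[\rho^t,3\rho^t]$.

Suppose either that $i=0$, $t=0$, and $v\in\Delta(U)$, or that $i\in I$, $t\ge1$, $v\in H_i$, and $\|v\|_\infty\le\Gamma^t$. Let $v_j:=M_{ij}v+\lambda_je_{ij}$ with $0<\lambda_j\le1$. We claim that $y:=\operatorname{enc}_t(v)$ and $y_j:=\operatorname{enc}_{t+1}(v_j)$ form a legal move.

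Conditions (a) and (b) are immediate. For (c), the vector $\sum_j\iota_j(y_j)$ vanishes on $U$, and its other coordinates lie between $0$ and $\#I\cdot3\kappa d\rho^{t+1}=\rho^t/3$. The vector $\iota_i(y)$ is positive and at most $|y|$ on $S_i$, is at least $\rho^t$ off $U$, and equals $|y|$ at $o$. So $0<r(w)\le|y|$ on $V\cap S_i$, while $r(o)\ge\frac23|y|$. This proves the claim.

Each guard is a nonempty cone, so the claim also shows that every $R_i$ is nonempty.

*Step 4: the model.* A nonempty basic set is the relative interior of its closure, which is a rational polyhedral cone. Compute a finite set $\mathcal G_i\subseteq\mathbb N^V\setminus\{0\}$ generating the closure of $R_i$. By [Roc70, Theorem 6.6],
$$R_i=\Bigl\{\sum_{r\in\mathcal G_i}\alpha_rr\ \Bigm|\ \text{all }\alpha_r>0\Bigr\}. \tag{2}$$
By (c), every generator has $r(o)>0$. Rescale so that $r(o)\ge2$.

Choose $Z$ large enough to contain a set $Z_r$ as in Lemma 4.3 for each generator $r$, and such that $\kappa$ divides $m$. The sets $Z_r$ may overlap. Then $\#(S_i\setminus A_i)+1$ equals $m$ or $m-\kappa d$, so the lottery state $q_i$ of $(S_i,A_i)$ is defined.

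The initial state of $\mathcal D$ is $q_0$. The successors of $q_i$ are:

- the lottery states $q_j$ for $i\to j$;
- the rigid states $\operatorname{st}(\hat r)$ for $r\in\mathcal G_i$;
- the *singleton states* $\operatorname{st}(\mathbf 1_{\{z\}})$ for $z\in Z$.

Rigid and singleton states are *terminal*: each is its own only successor.

These states are distinct because their cells are. Among the lottery states, only $q_i$ makes the worlds of $A_i$ lighter than $o$, for $i\in I$. A lottery state gives $o$ the same weight as each world of $Z$, a rigid state gives it more, and a singleton state gives it none. Different generators give different rays, because each $\hat r$ has maximum $1$ on $Z$. We may therefore identify the histories that avoid terminal states with the paths of the machine.

*Step 5: from flows to runs.* Take a flow. If $\pi$ ends in $i$, then $x_\pi=\iota_i(y_\pi)$ for a positive vector $y_\pi$, by Lemma 4.2. Scale the flow so that $x:=y_0$ lies in $\Delta(U)$. Its normalized initial weight is then $\bar x/m$.

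Restrict (1) to $V$. By Lemma 4.3, the residue of the move $(y_\pi,(y_{\pi j})_j)$ is a combination of $\mathcal G_i$ with positive coefficients. By (2) and injectivity, the move is legal. Hence $v_\pi:=\sigma^{-t}\partial y_\pi$, where $\pi$ has $t$ edges, is a run on $x$.

*Step 6: from bounded runs to flows.* Given a bounded run on $x$, put $x_\pi:=\iota_i(\operatorname{enc}_t(v_\pi))$. This weight lies in the cell of $q_i$. By Step 3 and (2), the residue at $\pi$ is $\sum_r\alpha_rr$ with all $\alpha_r>0$. Assign $\alpha_r\hat r$ to the successor $\operatorname{st}(\hat r)$. Now (1) holds on $V$.

At each $z\in Z$, the vector $x_\pi-\sum_jx_{\pi j}$ has the same value as at $o$, which is at least $2\sum_r\alpha_r$. The rigid successors use at most $\sum_r\alpha_r$ of this. Assign the positive remainder to the singleton state of $z$, and keep weights constant along terminal loops. The result is a flow with initial weight $\bar x$. ∎

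## 5 The Priors of Dynamic Neighborhood Models

**Definition 5.1.** For $\mathcal A\subseteq\mathbb N\times\mathbb Z^U\times\mathbb N$, let $D(\mathcal A)$ be the set of $x\in\Delta(U)$ such that for each $n$ there is $\lambda>0$ with
$$\lambda b\le a\cdot x\quad\text{whenever }(n,a,b)\in\mathcal A. \tag{3}$$
A set is *effectively convex* if it equals $D(\mathcal A)$ for some c.e. set $\mathcal A$.

A triple with $b=0$ expresses a weak inequality. A triple with $b=1$ and its own value of $n$ expresses a strict one. So every c.e. system of weak and strict rational linear inequalities defines an effectively convex set.

Recall that a subset of $\mathbb R^U$ is *effectively closed* if its complement is the union of a c.e. family of rational open balls.

**Lemma 5.2.** A compact set $D\subseteq\Delta(U)$ is effectively convex if and only if it is convex and effectively closed.

*Proof.* The empty set has all these properties, so assume $D\ne\emptyset$.

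Suppose $D=D(\mathcal A)$ with $\mathcal A$ c.e. Let $C$ be the set of probability vectors $y$ with $a\cdot y\ge0$ for all $(n,a,b)\in\mathcal A$. It is convex and effectively closed, and it contains $D$. If $x\in D$, $y\in C$, and $0<t\le1$, then $tx+(1-t)y\in D$. So $C$ is the closure of $D$, and $C=D$.

Conversely, let $D$ be convex and effectively closed. For $a\in\mathbb Z^U$, we have $a\cdot x>0$ throughout $D$ exactly when finitely many of the enumerated balls cover the probability vectors $y$ with $a\cdot y\le0$. So these vectors $a$ form a c.e. set. By strict separation, the triples $(0,a,0)$ define $D$. ∎

**Theorem 5.3** (Universality). Let $c\in(0,1)$ be rational.

1. For every dynamic neighborhood model, $\operatorname{Priors}(\mathcal D)$ is an effectively convex subset of $\Delta(S_{q_0})$.
2. From $U$ and an index of a c.e. set $\mathcal A$, one can compute a dynamic neighborhood model with $W\supseteq U$ such that
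$$\operatorname{Priors}(\mathcal D)=\{\bar x/m\mid x\in D(\mathcal A)\}.$$

*Proof.* For Item 1, list the desirable bets computably as $f_0,f_1,\dots$. The triples $(n,a,b)$ such that $G+bf_n\le a$ for some book $G$ form a c.e. set. Restrict each $a$ to $S_{q_0}$ and apply Theorem 3.2.

For Item 2, we use the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93]. From the index, it computes an integer polynomial $p$ such that, for $n,b\in\mathbb N$ and $a^+,a^-\in\mathbb N^U$,
$$(n,a^+-a^-,b)\in\mathcal A\quad\text{iff}\quad p(n,a^+,a^-,b,z)=0\text{ for some tuple }z\text{ of natural numbers}.$$
With one more variable $k$, write $u=(k,a^+,a^-,b,z)\in\mathbb N^J$, and define
$$F(n,u;x,\lambda):=|x|+k\Bigl[(a^+-a^-)\cdot x-\lambda b+(|a^-|+b)\,p^2\,|x|\Bigr].$$

Fix $n$, $x\in\Delta(U)$, and $\lambda>0$. We need two facts.

- *If $F>0$ for all $u$, then (3) holds.* Given $(n,a,b)\in\mathcal A$, choose a corresponding zero of $p$ and let $k\to\infty$.
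- *If (3) holds and $\lambda\le1$, then $F>0$ for all $u$.* Where $p=0$, the bracket is nonnegative by (3). Elsewhere it is nonnegative because $p^2\ge1$ and $a^-\cdot x\le|a^-|$.

Let the vector $v(n,u;x,\lambda)$ list all products $\mu(n,u)\,x(w)$ and $\nu(u)\,\lambda$. Here $w\in U$, and $\mu$ and $\nu$ range over the monomials of degree at most $\deg F$ in the indicated variables. This vector has four properties.

- $F=\ell(v)$ for a nonzero integer linear form $\ell$, because the coefficient of $\lambda$ in $F$ does not involve $n$.
- $v(0,0;x,0)$ is linear in $x$.
- Adding $1$ to $n$, or to a coordinate of $u$, changes $v$ by a fixed integer matrix, by the binomial theorem.
- $v(n,0;x,\lambda)=v(n,0;x,0)+\lambda e$ for a fixed unit vector $e$.

Build a machine with vertices $0,\mathsf{count},\mathsf{guess},\mathsf{inc}_1,\dots,\mathsf{inc}_J$ and the following edges.

- The edge $0\to\mathsf{count}$ sends $x$ to $v(0,0;x,0)$.
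- A loop at $\mathsf{count}$ increments $n$.
- The edge $\mathsf{count}\to\mathsf{guess}$ carries the identity matrix and the vector $e$.
- From $\mathsf{guess}$ and from each $\mathsf{inc}_i$, an edge to each $\mathsf{inc}_j$ increments $u_j$.

The guard at $\mathsf{guess}$ and at each $\mathsf{inc}_j$ is $\ell>0$.

A run on $x$ amounts to a choice of numbers $\lambda_n>0$ such that $F(n,u;x,\lambda_n)>0$ for all $n$ and $u$. By the first fact, if $x$ has a run then $x\in D(\mathcal A)$. Condition (3) is preserved when $\lambda$ is decreased, so by the second fact every $x\in D(\mathcal A)$ has a bounded run. Apply Theorem 4.5. ∎

If a single belief state determines a prior, then that prior is rational. A graph of belief states can instead force a proposition to have probability $1/\pi$.

**Corollary 5.4** (Credence from Belief). Let $c\in(0,1)$ be rational. A real $\xi\in[0,1]$ is computable if and only if some dynamic neighborhood model has exactly one prior, and that prior gives some set of worlds probability $\xi$.

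*Proof.* A unique prior is an effectively closed singleton, by Theorem 5.3 and Lemma 5.2. It is therefore computable: to approximate it, enumerate balls of the complement until they cover the simplex outside some small rational ball.

If $\xi$ is rational, take a looping lottery state whose tickets are single worlds. Let the number of tickets be a multiple of both $\kappa$ and the denominator of $\xi$, and apply Lemma 4.2.

Now let $\xi$ be computable and irrational, and let $U=\{u,u'\}$. For an index $e$, let $m(e)$ be the number of tickets produced by Theorem 5.3(2). The fractional part $\theta_e\in(0,1)$ of $m(e)\xi$ is computable uniformly in $e$. So the sets
$$\mathcal A_e:=\{(0,a,0)\mid a\cdot(\theta_e,1-\theta_e)>0\}$$
are uniformly c.e., and $D(\mathcal A_e)=\{(\theta_e,1-\theta_e)\}$.

By Kleene's recursion theorem, some $e$ is an index of $\mathcal A_e$. Its model has exactly one prior. That prior gives probability $\xi$ to any set consisting of $u$ and $\lfloor m(e)\xi\rfloor$ worlds outside $U$. ∎

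**Theorem 5.5** (Complexity of Agreement). For each rational $c\in(0,1)$, the set of Bayesian dynamic neighborhood models is $\Pi^0_3$-complete.

*Proof.* The condition in Theorem 3.2(2) has the form $\forall\exists\forall$ with a decidable matrix.

For hardness, recall that finiteness of a c.e. set is $\Sigma^0_2$-complete [Soa87]. It is therefore $\Pi^0_3$-complete to tell whether a c.e. set $B\subseteq\mathbb N^2$ has all its sections $\{b\mid(n,b)\in B\}$ finite. Let $U$ be a singleton, and put $\mathcal A:=\{(n,1,b)\mid(n,b)\in B\}$. Condition (3) holds for some $\lambda>0$ exactly when the $n$th section is bounded. So the model from Theorem 5.3 is Bayesian if and only if all sections are finite. ∎

**Corollary 5.6.** For rational $c\in(0,1)$, the Bayesian models are not characterized by any c.e. list of conditions that are uniformly decidable on finite models. In particular, no c.e. set of first-order or higher-order sentences about the finite structure characterizes them.

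*Proof.* A class so characterized is $\Pi^0_1$. ∎

## 6 Undecidability without Ties

The construction above uses events whose probability is exactly $c$. We now show that undecidability does not depend on such events, or on knowing the agent's threshold. In this section, the definitions of Section 2 are also used with real thresholds.

A flow is *tie-free* if none of its weights has a tie. A *weak flow* is a family of weights satisfying (1) in which $x_h$ has support $S_h$ and
$$x_h(X)>x_h(Y)\quad\text{for all }X\in N_h\text{ and }Y\in\wp(S_h)\setminus N_h.$$
By the proof of Lemma 2.4, an agreeing learner gives a weak flow even if her threshold varies with time and evidence.

A *probabilistic automaton* consists of rational column-stochastic matrices $M_1,\dots,M_J$, a rational probability vector $v_*$, and a set $\mathrm{Acc}$ of coordinates. The value of a word $j_1\cdots j_t$ is $(M_{j_t}\cdots M_{j_1}v_*)(\mathrm{Acc})$. Call the automaton *low* if all words have value at most $\frac14$, and *high* if some word has value at least $\frac34$.

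**Theorem 6.1** ([CL89]; see [Rot24, Theorem 7]). No algorithm separates the low automata from the high automata.

**Theorem 6.2** (Robustness). Let $c$ be a rational in $(0,1)$ or a real in $[\frac12,1)$. No algorithm separates the models that have a tie-free flow at threshold $c$ from those that have no weak flow.

*Proof.* First let $c$ be rational. Given an automaton, form a linear machine over a singleton $U$. Its first edge sends $1$ to $v_*$. It then has one vertex for each $M_j$, entered by applying $M_j$ from every vertex other than $0$. Each guard is $\ell(v)>0$, where $\ell(v):=|v|-2v(\mathrm{Acc})$. Let $\mathcal D$ be the model from Theorem 4.5.

*The modified model.* Let $n$ be a large integer, fixed below, that is not divisible by $\kappa$. Add disjoint sets $T_0$ and $T_1$ of $n$ new worlds each. For each lottery or rigid state $q=(S,N)$ and each $\beta\in\{0,1\}$, define a state $q^\beta$ with support $S\cup T_0\cup T_1$. It believes $X$ if and only if
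$$X\cap S\in N,\qquad\text{or}\qquad X\cap S\text{ is a tie of }q\text{ and }\#(X\cap T_\beta)>cn.$$
The states $q^\beta$ are distinct, since each such $q$ has a tie.

The model $\mathcal E$ starts at $q_0^1$, whose successors are $q_0^0$ and the singleton states of the new worlds. Every other $q_i^\beta$ has the following successors:

- $q^{1-\beta}$, for each lottery or rigid successor $q$ of $q_i$;
- the singleton states of the worlds in $Z\cup T_0\cup T_1$.

All remaining states loop. A path $\pi$ of the machine corresponds to a history of $\mathcal E$ that is one step longer.

*The low case.* The machine has a bounded run, so $\mathcal D$ has a flow. Put $u_\beta:=\mathbf 1_{T_\beta}+\theta\mathbf 1_{T_{1-\beta}}$. Since $cn$ is not an integer, we can choose $\theta>0$ so small that $u_\beta(X)-c|u_\beta|$ always has the nonzero sign of $\#(X\cap T_\beta)-cn$. If $x$ is in the cell of $q$, then for all small $\eta>0$ the weight $x+\eta u_\beta$ has state $q^\beta$ and no ties.

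Repeat the initial weight of the flow once, and then add such perturbations one level at a time. Make the perturbations at the successors of a nonterminal history so small that, at each new world, their sum is less than the parent's perturbation. Send the surplus to the new singleton states, and keep weights constant along loops. This gives a tie-free flow for $\mathcal E$.

*The high case.* Suppose $\mathcal E$ has a weak flow. For a history $h$ ending in $q^\beta$, put $\eta_h:=x_h(T_\beta)$. If $Y$ and $Y'$ are ties of $q$, then $Y\cup T_\beta$ is believed and $Y'$ is not. Hence
$$x_h(Y')-x_h(Y)<\eta_h. \tag{4}$$
Let $w$ be a lightest world of $T_\beta$, and let $T\subseteq T_\beta\setminus\{w\}$ have $\lfloor cn\rfloor$ members. Then $Y\cup T\cup\{w\}$ is believed and $Y\cup T\cup T_{1-\beta}$ is not. Hence
$$x_h(T_{1-\beta})<\eta_h/n. \tag{5}$$

Normalize so that the $m$ old worlds have total initial weight $m$. Initially the set of old worlds is believed and $T_1$ is not, so the initial value of $\eta$ is less than $m$. By (1) and (5), the values of $\eta$ at the lottery and rigid successors of a nonterminal history $h$ sum to less than $\eta_h/n$. Therefore
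$$\eta_\pi<m\,n^{-t-1}\quad\text{for each path }\pi\text{ with }t\text{ edges}.$$

In what follows, implied constants come from norms of rational matrices determined by $\mathcal D$. They have computable bounds that do not depend on $n$.

By Lemmas 4.1–4.3, a vector that vanishes off the support of $q$ and is constant on the ties of $q$ lies in the linear span of the cell of $q$. So by (4), the restriction of $x_h$ to the old worlds is within $O(\eta_h)$ of its orthogonal projection onto that span. For a path $\pi$ ending in $i$, write the projection as $\iota_i(y_\pi)$. For a rigid state, it is a nonnegative multiple of $\hat r$. No weight leaves the old worlds in the extra first step, so $y_0=1$.

By (1), the residue of $(y_\pi,(y_{\pi j})_j)$ is within $O(\eta_\pi)$ of the closure of $R_i$. As $\operatorname{res}$ is linear and injective, the move itself is within $O(\eta_\pi)$ of a limit of legal moves. Put $v_\pi:=\sigma^{-t}\partial y_\pi$. For a computable constant $C$ independent of $n$, we obtain
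$$\|v_{\pi j}-M_{ij}v_\pi\|_1\le C(\sigma n)^{-t-1},\qquad\text{and, for }t\ge1,\qquad\ell(v_\pi)\ge-C(\sigma n)^{-t-1}.$$

Now fix $n$ so that $\sigma n>1$ and $\varepsilon:=C/(\sigma n-1)<\frac14$. Stochastic matrices do not increase the $1$-norm. So $v_\pi$ is within $\varepsilon$ of the automaton's exact vector $v_\pi^*$, and $\ell(v_\pi^*)\ge-2\varepsilon>-\frac12$. But a word of value at least $\frac34$ gives $\ell(v^*_\pi)\le-\frac12$, a contradiction. With Theorem 6.1, this settles the rational case.

*Real thresholds.* Let $c>\frac12$. Choose a rational $c'\in(0,c)$ with $c(2-c')>1$, and build $\mathcal E$ for $c'$. Form $\mathcal E^+$ by adding a new world $*$ to every support and every believed set. A weak flow for $\mathcal E^+$ restricts to one for $\mathcal E$.

Given a tie-free flow for $\mathcal E$ at $c'$, extend each weight $x$ by giving $*$ the weight $\gamma|x|$, where $\gamma:=(c-c')/(1-c)$. Equation (1) is preserved. For $X$ not containing $*$, we have
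$$x(X)+\gamma|x|-c(1+\gamma)|x|=x(X)-c'|x|\qquad\text{and}\qquad x(X)\le|x|<c(1+\gamma)|x|.$$
So the extended weights form a tie-free flow for $\mathcal E^+$ at $c$. ∎

## 7 Calculi for Belief under Repeated Updating

We add two temporal operators to a small fragment of the language of [vER14].

**Definition 7.1.** With $\alpha$ ranging over propositional formulas, let
$$\varphi::=K\alpha\mid B\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid\Box^*\varphi.$$
A *learning model* is a finite set of worlds with a valuation and a Bayesian learner. Formulas are evaluated at pairs $(t,E)$ with $E\in\mathcal F_t$.

- $K\alpha$ holds if $\alpha$ has probability $1$ given $E$.
- $B\alpha$ holds if $\alpha$ has probability greater than $c$ given $E$.
- $\Box\varphi$ holds if $\varphi$ holds at each $(t+1,E')$ with $E'\subseteq E$.
- $\Box^*\varphi$ holds if $\varphi$ holds at each $(t',E')$ with $t'\ge t$ and $E'\subseteq E$.

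A learning model satisfies the formulas that are true in it at time $0$.

This language has no higher-order beliefs and no beliefs about the future.

**Theorem 7.2** (Non-Axiomatizability). Let $c\in(0,1)$ be rational.

1. Validity over all learning models is $\Sigma^0_3$-hard.
2. Validity over learning models with a finite probability space is $\Pi^0_1$-hard.

Hence neither set of validities is computably enumerable.

*Proof.* Given $W$, take a letter $p_w$ for each world, and put $\alpha_X:=\bigvee_{w\in X}p_w$. Let $\mathsf{one}$ say that the agent knows that exactly one $p_w$ is true. A model of $\mathsf{one}$ yields a learner over $W$. She is in state $q=(S,N)$ exactly when the following formula holds:
$$\chi_q:=K\alpha_S\wedge\bigwedge_{w\in S}\neg K\neg p_w\wedge\bigwedge_{X\in N}B\alpha_X\wedge\bigwedge_{X\in\wp(S)\setminus N}\neg B\alpha_X.$$
For a set $Q'$ of states, the formula
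$$\nabla Q':=\Box\bigvee_{q\in Q'}\chi_q\ \wedge\bigwedge_{q\in Q'}\neg\Box\neg\chi_q$$
says that her possible next states are exactly those in $Q'$.

For Item 1, the formula
$$\mathsf{one}\wedge\chi_{q_0}\wedge\Box^*\bigwedge_{q\in Q}\bigl(\chi_q\to\nabla\{q'\mid q\to q'\}\bigr)$$
is satisfiable if and only if $\mathcal D$ is Bayesian. Apply Theorem 5.5.

For Item 2, we use an encoding that survives convex combinations. Encodings with this purpose also appear in [CK24, Mon26]. Let $p$ be a nonconstant integer polynomial in $J$ variables. Let $v(u)\in\mathbb R^d$ list the monomials in $u$ of degree at most $2\deg p$, and let $\ell$ be the linear form with $\ell(v(u))=1-p(u)^2$.

Define a machine over a set $U$ of size $2d$ as follows.

- The edge $0\to\mathsf{start}$ sends $(x^+,x^-)$ to $x^+-x^-$.
- From $\mathsf{start}$ and each $\mathsf{dec}_i$, an edge leads to each $\mathsf{dec}_j$. It carries the invertible matrix that decrements $u_j$ in $v(u)$.
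- From the same vertices, an edge with the identity matrix leads to $\mathsf{stop}$.

The guard at $\mathsf{start}$ is $\ell>0$. The guard at $\mathsf{stop}$ is the open ray through $v(0)$.

Carry out the construction of Theorem 4.5 with one change. For each edge $i\to j$, compute generators as if $j$ were the only successor of $i$, and let $Q_{ij}$ be the resulting set of successors of $q_i$. Put $\delta_i:=\bigvee_{i\to j}\nabla Q_{ij}$. For a copy $i$ of $\mathsf{stop}$, let $\delta_i$ instead be $\nabla$ of the usual successor set of $q_i$, which consists of terminal states. Define
$$\psi_p:=\mathsf{one}\wedge\chi_{q_0}\wedge\Box^*\bigwedge_i(\chi_{q_i}\to\delta_i).$$

Suppose $p(u)=0$ with $u\in\mathbb N^J$. Choose $x\in\Delta(U)$ such that $x^+-x^-$ is a positive multiple of $v(u)$. Follow a path that decrements $u$ to $0$ and then stops. Step 6 of Theorem 4.5, applied along this path, gives a finite tree of weights satisfying (1) at its internal nodes. The pairs of a world and a leaf form a finite probability space that satisfies $\psi_p$.

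Conversely, suppose a finite probability space satisfies $\psi_p$. When the state at $(t,E)$ is $q_i$, write the vector $P(\omega=\cdot\text{ and }E)$ as $\iota_i(y_E)$. We claim that, for $i\neq0$, the vector $\partial y_E$ is a nonnegative combination of vectors $v(u)$ with $u\in\mathbb N^J$.

The partitions are eventually constant, and from then on no lottery state can occur, since $\delta_i$ requires a change of state. So we may argue by backward induction on $t$. Sum the successors of $E$ by state. As in Step 5, this gives a legal move. At $\mathsf{stop}$, the guard proves the claim. Elsewhere, for some edge $i\to j$,
$$\partial y_E=\sigma^{-1}M_{ij}^{-1}\sum_{E'}\partial y_{E'},$$
where $E'$ ranges over the successors in state $q_j$. The matrix $M_{ij}^{-1}$ either increments a coordinate of $u$ or is the identity. This proves the claim.

At time $1$, some $E$ is in the state of $\mathsf{start}$, so $\ell(\partial y_E)>0$. By the claim, $1-p(u)^2>0$ for some $u\in\mathbb N^J$, and so $p(u)=0$.

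Thus $\neg\psi_p$ is valid over finite spaces if and only if $p$ has no zero in $\mathbb N^J$. The latter problem is $\Pi^0_1$-complete [Mat93]. ∎

## 8 Conclusion

**Summary.** We have extended the agreement problem for neighborhood and probability models to repeated updating. For rational thresholds, agreement is characterized by an Archimedean betting condition, and no condition lower in the arithmetical hierarchy can replace it. Finite graphs of belief states single out exactly the effectively convex sets of priors, up to embedding as one ticket of a fair lottery. They can therefore fix any computable credence, and their temporal logic is not recursively axiomatizable. Undecidability of agreement also holds without ties, at every real threshold in $[\frac12,1)$.

**Open Questions for Future Work.**

1. Our constructions let the number of worlds grow. Is the logic of Section 7 undecidable over some fixed finite set of worlds? If so, how small can that set be?
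2. For irrational thresholds above $\frac12$, and for tie-free flows, we have proved undecidability but not $\Pi^0_3$-hardness. Do versions of Theorems 5.3 and 5.5 hold in these cases?
3. Does Theorem 5.3 have an analogue in which the vertices are de Finetti's comparative probability orders? Such orders can see inside a ticket, so Lemma 4.2 would need a replacement.

## References

[Cha85] A. Chateauneuf. On the existence of a probability measure compatible with a total preorder on a Boolean algebra. *Journal of Mathematical Economics* 14:43–52, 1985.

[CK24] M. Chodil and A. Kučera. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648, 2024.

[CL89] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *Proceedings of FOCS*, 1989.

[dF51] B. de Finetti. La "logica del plausibile" secondo la concezione di Polya. In *Atti della XLII Riunione della Società Italiana per il Progresso delle Scienze*, 1951.

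[dOL25] H. de Oliveira and R. Lamba. Rationalizing dynamic choices. arXiv:2504.05251, 2025.

[Kel59] J. L. Kelley. Measures on Boolean algebras. *Pacific Journal of Mathematics* 9:1165–1177, 1959.

[KPS59] C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30:408–419, 1959.

[Len80] W. Lenzen. *Glauben, Wissen und Wahrscheinlichkeit*. Springer, 1980.

[LK12] H. Lin and K. T. Kelly. Propositional reasoning that tracks probabilistic reasoning. *Journal of Philosophical Logic* 41:957–981, 2012.

[Mat93] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[Mie25] K. Mierzewski. Probabilistically stable revision and comparative probability: a representation theorem and applications. arXiv:2509.02495, 2025.

[Mon26] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

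[MP26] L. S. Moss and A. P. Pedersen. The measurable majority. arXiv:2606.23853, 2026.

[Put60] H. Putnam. An unsolvable problem in number theory. *Journal of Symbolic Logic* 25:220–232, 1960.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Rot23] D. Rothschild. Lockean beliefs, Dutch books, and scoring systems. *Erkenntnis* 88, 2023.

[Rot24] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

[Sco64] D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1:233–247, 1964.

[Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[SS78] A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[vEL17] J. van Eijck and K. Li. Conditional belief, knowledge and probability. arXiv:1707.08744, 2017.

[vER14] J. van Eijck and B. Renne. Belief as willingness to bet. arXiv preprint, December 2014.
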